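# Sharp Bounds for the Tropical Splitting of Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of an $n\times n$ matrix polynomial whose order of magnitude is a given tropical root can be approximated by keeping only the coefficients along the corresponding edge of the Newton polygon. For a quadratic polynomial with an invertible leading coefficient, Gaubert and Sharify bounded the scaled error by $O(\delta^{-1/2n})$, where $\delta$ is the separation of the tropical roots. We consider any degree and any tropical root, of multiplicity $m$, assuming only that the polynomial and its truncation are regular. We bound the scaled error, in the chordal metric, by $11(\Delta\delta)^{-1/(nm+1)}$, where $\Delta$ measures the regularity of the truncation. For $n\ge2$, this exponent is optimal, and we find the best constant as $\delta\to\infty$. If the two extreme coefficients of the edge have condition number at most $\kappa$ and $\delta$ is large, the relative error is $O(\delta^{-1/\nu})$, with $\nu=n\min(m,\sqrt{3m\log 8\kappa})$. For $n\ge2$ and $\kappa>1$, this value of $\nu$ is optimal up to an absolute factor. In the original quadratic setting, with $n\ge2$, we determine the worst error within a factor 8 for all values of the parameters.

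## 1 Introduction

The eigenvalues of a matrix polynomial
$$P(\lambda)=A_0+A_1\lambda+\cdots+A_d\lambda^d,\qquad A_j\in\mathbb C^{n\times n},$$
often have widely different orders of magnitude. Gaubert and Sharify [11] proposed to predict these orders by the tropical roots of $\max_j\|A_j\|x^j$, and to scale $P$ once for each root.

They justified the method by the following result [11, Theorem 2]. Let $d=2$, let $A_2$ be invertible with $\kappa=\operatorname{cond}A_2$, and suppose that the tropical roots $\alpha^+>\alpha^-$ have ratio $\delta$. Let $\xi$ consist of the $n$ eigenvalues of $\lambda A_2+A_1$ and of $n$ zeros. Then the optimal matching distance satisfies
$$v(\operatorname{spec}P,\xi)\le 4\cdot2^{-1/2n}\Big(2+2\kappa+\frac\kappa\delta\Big)^{1-1/2n}\kappa^{1/2n}\,\frac{\alpha^+}{\delta^{1/2n}}.\tag{1}$$
They observed that the exponent is not the best one, and announced an extension to higher degrees.

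The two extreme groups of eigenvalues were treated in any degree by Sharify [16, Chapter 4], under assumptions on condition numbers; see the account in [5]. Annuli containing the different groups were obtained from matrix versions of Pellet's theorem by Bini, Noferini, and Sharify [5], by Melman [12], and by Noferini, Sharify, and Tisseur [14]. They were extended to Laurent series in [13]. Akian, Gaubert, and Sharify [2] proved log-majorization inequalities. These annuli and inequalities require some coefficients to be invertible, and they bear only on the moduli of the eigenvalues. The eigenvalues themselves were studied asymptotically by Akian, Bapat, and Gaubert [1] over Puiseux series, and by Taslaman [17] for strongly damped symmetric systems. To our knowledge, the optimal form of (1) has not been determined.

Here, we compare $P$ with its truncation to any edge of the Newton polygon, of width $m$, and obtain three results.

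- If $P$ and the truncation are regular, the scaled spectra match in the chordal metric with the exponent $1/(nm+1)$, whatever the degree (Theorem 1). No coefficient needs to be invertible. For $n\ge2$, the exponent is optimal, and we compute the best asymptotic constant (Theorem 4).
- If the extreme coefficients of the edge have bounded condition numbers and the separation is large, the exponent becomes of order $1/(n\sqrt m)$, for the relative error (Theorem 2). This order is optimal for $n\ge2$ and any bound $\kappa>1$ on the condition numbers (Theorem 5).
- In the setting of (1), let $n\ge2$ and $\tau=\kappa^{n-1}/\delta$. The worst value of $v(\operatorname{spec}P,\xi)/\alpha^+$ is between one and eight times $\max(\tau^{1/n},\tau^{1/(n+1)})$. For fixed $n$ and $\kappa$, it is equivalent to $\big(\binom n{\lfloor n/2\rfloor}\tau\big)^{1/(n+1)}$ as $\delta\to\infty$ (Theorems 3 and 4).

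For instance, take
$$P(\lambda)=\lambda^2\begin{pmatrix}1&0\\0&1\end{pmatrix}+\lambda\begin{pmatrix}0&1\\0&0\end{pmatrix}+10^{-18}\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$
Then $\xi=0$ and $\det P(\lambda)=\lambda^4-10^{-18}\lambda$, so the distance is $10^{-6}$. The bound (1) is about $3\cdot10^{-4}$, and that of Theorem 3 is $8\cdot10^{-6}$.

Section 2 recalls the tropical scaling, and Section 3 gathers the tools used to compare spectra. The truncation is introduced in Section 4. The splitting theorems are proved in Section 5. Section 6 examines the worst case, first in degree two and then in general.

## 2 Tropical roots and scaling

Throughout, $\|\cdot\|$ is the spectral norm, $\operatorname{cond}A=\|A\|\|A^{-1}\|$, and $A_0,A_d\neq0$. The max-times polynomial of $P$ factors as
$$\mathsf tp(x):=\max_{0\le j\le d}\|A_j\|x^j=\|A_d\|\prod_{i=1}^d\max(x,\alpha_i),\tag{2}$$
where $0<\alpha_1\le\dots\le\alpha_d$ are the *tropical roots*; see [11, Section 2]. We assume that they are not all equal, and put $\alpha_0=0$, $\alpha_{d+1}=\infty$.

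Fix a tropical root $\alpha$ of multiplicity $m$, so that
$$\alpha_k<\alpha=\alpha_{k+1}=\dots=\alpha_l<\alpha_{l+1},\qquad l=k+m .$$
It corresponds to the edge of the Newton polygon with abscissas $k$ and $l$. Its *separation* is
$$\delta:=\min(\alpha/\alpha_k,\ \alpha_{l+1}/\alpha)\in(1,\infty).$$
The tropical scaling of [11] replaces $P$ by
$$\tilde P(z):=\frac{P(\alpha z)}{\mathsf tp(\alpha)}=B_0+B_1z+\dots+B_dz^d .$$
The following estimates are known [16, 5].

**Lemma 1.** *We have $\|B_k\|=\|B_l\|=1$, and $\|B_j\|\le\min(1,\delta^{j-k},\delta^{l-j})$ for all $j$.*

*Proof.* By (2), $\mathsf tp(x)$ is proportional to $x^k$ on $(\alpha_k,\alpha]$, so it equals $\|A_k\|x^k$ there. Hence $\|B_k\|=1$, and similarly $\|B_l\|=1$. Next, $\|B_j\|x^j\le\mathsf tp(\alpha x)/\mathsf tp(\alpha)$ for all $x>0$. By (2), this ratio is at most $1$, $\delta^{-k}$ and $\delta^l$ for $x=1$, $1/\delta$ and $\delta$, respectively. ∎

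## 3 Spectra and eigenvalue variation

A matrix polynomial is *regular* if its determinant does not vanish identically. If it has size $n$ and is regarded as having degree $d$, its spectrum is then a family of $nd$ points of $\mathbb C\cup\{\infty\}$: the roots of the determinant, completed by copies of $\infty$.

As is usual for pencils [9], we use the chordal metric. With $\langle z\rangle=\sqrt{1+|z|^2}$, it is given by
$$\chi(z,w)=\frac{|z-w|}{\langle z\rangle\langle w\rangle},\qquad\chi(z,\infty)=\frac1{\langle z\rangle}.$$
It is bounded by $1$, and is invariant under $z\mapsto1/z$ and under rotations about $0$.

**Definition 1.** For two families $\mu,\zeta$ of the same size, $v(\mu,\zeta):=\min_\pi\max_i|\mu_{\pi(i)}-\zeta_i|$, where $\pi$ ranges over the permutations. We write $v_\chi$ for the same quantity in the metric $\chi$.

Phillips [15] and Bhatia, Elsner, and Krause [4] bounded $v$ by applying Chebyshev's inequality along paths of eigenvalues. This inequality says that a monic polynomial of degree $M\ge1$ has modulus at least $2(e/4)^M$ somewhere on any real interval of length $e$. We follow their method, with a variant that takes the distant roots into account.

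**Lemma 2.** *If $M\ge1$ and $e,t_1,\dots,t_M\ge0$, there is $t\in[0,e]$ such that*
$$\prod_{j}|t-t_j|\ge2\cdot4^{-M}\prod_j\max(e,t_j).$$

*Proof.* The case $e=0$ is clear. Otherwise, for $t\in[0,e]$,
$$|t-t_j|\ge\frac{\max(e,t_j)}e\,|t-\min(e,t_j)| .$$
Apply Chebyshev's inequality to $\prod_j(t-\min(e,t_j))$. ∎

The next auxiliary fact is needed only for the asymptotic constant, and we claim no novelty for it. The use of the Frobenius–König theorem in such questions is classical [3]. Set
$$K_N:=\binom N{\lfloor N/2\rfloor}^{1/(N+1)}.$$

**Lemma 3.** *Let $g$ be a monic scalar polynomial of degree $N+1$, and let $b\in\mathbb C$. The variation $v$ between the roots of $g$ and those of $g+b$ is at most $K_N|b|^{1/(N+1)}$.*

*Proof.* Assume $v>0$. The pairs of roots at distance less than $v$ contain no perfect matching. By the Frobenius–König theorem, there are nonempty subfamilies $S$ of the roots of $g$ and $T$ of the roots of $g+b$ such that $|S|+|T|=N+2$ and $|s-t|\ge v$ for all $s\in S$, $t\in T$.

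Let $f_S,f_T$ be the monic polynomials with these roots, and let $I(S,T)$ be the sum of the residues of $1/(f_Sf_T)$ at the points of $T$. The residues of $g/(f_Sf_T)$ sum to $1$, by comparison of degrees. Since $f_S$ divides $g$ and $f_T$ divides $g+b$, this gives $1=-bI(S,T)$.

It is therefore enough to show that, for any families of sizes $p,q\ge1$ at mutual distance at least $v$,
$$|I(S,T)|\le\binom{p+q-2}{p-1}v^{1-p-q}.$$
If $T=\{t\}$, then $I=1/f_S(t)$. If $S=\{s\}$, then $I=-1/f_T(s)$, because the residues of $1/(f_Sf_T)$ sum to zero. In the other cases, choose $s\in S$ and $t\in T$. The identity $t-s=(z-s)-(z-t)$ gives
$$(t-s)I(S,T)=I(S\setminus s,T)-I(S,T\setminus t),$$
where one copy of $s$ or $t$ is removed. Induction and Pascal's rule complete the proof. ∎

## 4 Construction of the edge polynomial

The *edge polynomial* of $\alpha$ and its scaled version are
$$P_\alpha(\lambda):=\sum_{j=0}^mA_{k+j}\lambda^j,\qquad Q(z):=\sum_{j=0}^mB_{k+j}z^j .$$
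Thus $\tilde P(z)=z^k(Q(z)+R(z))$, where $R(z)=\sum_{j\notin[k,l]}B_jz^{j-k}$. This decomposition was used in [5] to count eigenvalues by Rouché's theorem.

Suppose that $Q$ is regular. Put $N:=nm$, let $\omega_1,\dots,\omega_N$ be the eigenvalues of $Q$, and set $\omega_0:=0$, $\omega_{N+1}:=\infty$. We approximate $\operatorname{spec}\tilde P$ by the spectrum of $z^kQ(z)$, regarded as having degree $d$:
$$\zeta:=(\omega_1,\dots,\omega_N,\underbrace{0,\dots,0}_{nk},\underbrace{\infty,\dots,\infty}_{n(d-l)}).$$
For $d=2$ and $\alpha=\alpha^+$, the family $\alpha\zeta$ is the family $\xi$ of (1).

Let $c$ be the highest nonzero coefficient of $\det Q$. We measure the regularity of $Q$ by
$$\Delta:=|c|\prod_{1\le j\le N,\ \omega_j\ne\infty}\langle\omega_j\rangle>0 .$$
Factoring $\det Q$, we find
$$|\det Q(z)|=\Delta\,\langle z\rangle^N\prod_{j=1}^N\chi(z,\omega_j),\qquad\Delta\ge\max(|\det B_k|,|\det B_l|).\tag{3}$$
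In particular, $\Delta\ge\kappa^{1-n}$ if $A_k$ or $A_l$ has condition number at most $\kappa$. Passing to the reciprocal polynomial $\lambda^dP(1/\lambda)$ inverts $\alpha$ and the eigenvalues, and preserves $\delta$ and $\Delta$.

When both $A_k$ and $A_l$ are well conditioned, the eigenvalues of $Q$ cannot form a large cluster. For scalar polynomials with bounded coefficients, the corresponding bound on the multiplicity of a root is due to Borwein, Erdélyi, and Kós [6, 7]. The following matrix version uses Jensen's formula, as is customary in that subject.

**Lemma 4.** *For $m\ge1$ and $\kappa\ge1$, there is $\theta=\theta(m,\kappa)\in(0,1]$ with the following property. If $\operatorname{cond}A_k,\operatorname{cond}A_l\le\kappa$, every open chordal disc of radius $\theta$ contains at most $n\sqrt{3m\log8\kappa}$ eigenvalues of $Q$, counted with multiplicities.*

*Proof.* We use only that the coefficients of $Q$ have norm at most $1$ and that $|\det B_k|,|\det B_l|\ge\kappa^{-n}$. These properties are preserved by rotating the variable and by passing to the reciprocal polynomial. So we may assume that the center of the disc lies in $[0,1]$.

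Let $L=\log8\kappa$ and $s=\sqrt{4L/(3m)}$. For $|x|<1$, define
$$H(x)=\frac Lm\,\frac{1+x}{1-x},\qquad\varphi(x)=\frac{x(1+x)}2\,e^{H(x)},\qquad\Psi(x)=\frac{(1-x)^2}8\,e^{-mH(x)}Q(\varphi(x)).$$
Put $y=|1+x|/2<1$. The parallelogram law gives $1-y\ge(1-y^2)/2\ge|1-x|^2/8$. Since $\operatorname{Re}H>0$, it follows that
$$\|\Psi(x)\|\le\frac{|1-x|^2}8\sum_{j=0}^my^j\le1 .$$
Hence $|\det\Psi|\le1$, whereas $|\det\Psi(0)|\ge e^{-2nL}$. By Jensen's formula, $\det\Psi$ has at most $2nL/s=n\sqrt{3mL}$ zeros in the disc $|x|<e^{-s}$.

The image $U$ of this disc under $\varphi$ is open. Each eigenvalue of $Q$ in $U$ has a preimage at which $\det\Psi$ vanishes with at least the same multiplicity. So $U$ contains at most $n\sqrt{3mL}$ eigenvalues.

Finally, $(1+e^{-s})/2\ge e^{-s/2}$ and $\coth(s/2)>2/s$, whence
$$\log\varphi(e^{-s})>-\frac{3s}2+\frac{2L}{ms}=0 .$$
As $\varphi(0)=0$, the set $U$ contains $[0,1]$. It therefore contains a chordal neighborhood of $[0,1]$, whose radius depends only on $m$ and $\kappa$. ∎

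## 5 Splitting of the eigenvalues along the edges

Our first theorem matches the whole spectrum of $\tilde P$ with $\zeta$. The error at each point is controlled by its distances to the eigenvalues of $Q$, to $0$, and to $\infty$. The points $0$ and $\infty$ each contribute a single extra factor, however many copies of them were added to $\zeta$. This is why the degree does not appear.

**Theorem 1 (Splitting at an arbitrary tropical root).** *Assume that $P$ and $P_\alpha$ are regular. The eigenvalues $\mu_1,\dots,\mu_{nd}$ of $\tilde P$ can be numbered so that the errors $e_i:=\chi(\mu_i,\zeta_i)$ satisfy*
$$\prod_{j=0}^{N+1}\max\big(e_i,\chi(\zeta_i,\omega_j)\big)\le\frac{14\cdot6^N}{\Delta\delta},\qquad1\le i\le nd.\tag{4}$$
*In particular,*
$$v_\chi(\operatorname{spec}\tilde P,\zeta)\le\frac{11}{(\Delta\delta)^{1/(nm+1)}}.\tag{5}$$

*Proof.* For $0\le u\le1$, let $\tilde P_u=z^k(Q+uR)$, regarded as having degree $d$. Let $\Omega$ be the set of points $z$ of the sphere such that
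$$\prod_{j=0}^{N+1}\chi(z,\omega_j)\le\frac52\Big(\frac32\Big)^{n-1}\frac1{\Delta\delta}.$$
It contains $0$ and $\infty$. We first show that it contains every other point $z$ at which some $\tilde P_u(z)$ is singular.

Put $a=\chi(z,0)$ and $b=\chi(z,\infty)$, so that $a^2+b^2=1$ and $|z|=a/b$. By Lemma 1,
$$\|b^mQ(z)\|\le h_m:=\sum_{j=0}^ma^jb^{m-j}.$$
We have $h_1\le\sqrt2$, $h_2=1+ab\le3/2$, and $h_{m+2}\le(a^2+b^2)h_m=h_m$ for $m\ge1$. Hence $h_m\le3/2$.

Let $\sigma$ be the least singular value of $b^mQ(z)$. Since $Q(z)+uR(z)$ is singular, $\sigma\le\|b^mR(z)\|$. If $\delta ab>1$, Lemma 1 gives
$$\sigma\le\sum_{i\ge1}\delta^{-i}\Big(\frac{b^{m+i}}{a^i}+\frac{a^{m+i}}{b^i}\Big)=\sum_{i\ge1}\frac{a^{m+2i}+b^{m+2i}}{(\delta ab)^i}\le\frac1{\delta ab-1}.$$
Thus $\delta ab\,\sigma\le1+\sigma\le5/2$, which also holds when $\delta ab\le1$. As in Elsner's argument [8], we bound the other singular values by the norm. By (3),
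$$\Delta\prod_{j=0}^{N+1}\chi(z,\omega_j)=ab\,|\det(b^mQ(z))|\le ab\,\sigma\Big(\frac32\Big)^{n-1},$$
and so $z\in\Omega$.

If every $\tilde P_u$ is regular, its spectrum depends continuously on $u$. We can then number the $\mu_i$ so that each is joined to $\zeta_i$ by a path in $\Omega$. If some $\tilde P_u$ is not regular, $\Omega$ is the whole sphere, and such paths exist for any numbering.

Fix $i$, and let $t\in[0,e_i]$ be given by Lemma 2 for the $N+2$ numbers $t_j=\chi(\zeta_i,\omega_j)$. The path contains a point $z$ with $\chi(z,\zeta_i)=t$, and $\chi(z,\omega_j)\ge|t-t_j|$ by the triangle inequality. So the left-hand side of (4) is at most
$$\frac{4^{N+2}}2\cdot\frac52\Big(\frac32\Big)^{n-1}\frac1{\Delta\delta}=\frac{40}3\,\frac{4^N(3/2)^n}{\Delta\delta}\le\frac{14\cdot6^N}{\Delta\delta}.$$

One of $\chi(\zeta_i,0)$ and $\chi(\zeta_i,\infty)$ is at least $1/\sqrt2$, and the other $N+1$ factors of (4) are at least $e_i$. Since $14\sqrt2\cdot6^N\le11^{N+1}$ for $N\ge1$, we get (5). ∎

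*Remark 1.* Fix $Q$, and suppose that $\zeta_i$ occurs $s$ times among $\omega_0,\dots,\omega_{N+1}$. Then (4) gives $e_i=O(\delta^{-1/s})$. In particular, the error is $O(1/\delta)$ at a simple, finite, nonzero eigenvalue of $Q$.

*Remark 2.* The proof uses only the inequalities of Lemma 1. These hold for any $\alpha>0$ and any $k<l$ with $(k,l)\ne(0,d)$ and $\alpha_k<\alpha<\alpha_{l+1}$. So Theorem 1 also applies when several close tropical roots share one scaling, as suggested in [11, Remark 1].

Combining (4) with Lemma 4 gives a relative error bound with a better exponent.

**Theorem 2 (Splitting at a well conditioned edge).** *For $m\ge1$ and $\kappa\ge1$, there is a constant $C=C(m,\kappa)$, independent of $n$ and $d$, with the following property. Let*
$$\nu:=n\min\big(m,\sqrt{3m\log8\kappa}\big).$$
*Assume that $P$ is regular, that $\operatorname{cond}A_k,\operatorname{cond}A_l\le\kappa$, and that $\delta\ge(2C)^\nu$. Let $\xi_1,\dots,\xi_N$ be the eigenvalues of $P_\alpha$. Then $\operatorname{spec}P$ has a subfamily $\lambda_1,\dots,\lambda_N$ such that*
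$$|\lambda_i-\xi_i|\le C\delta^{-1/\nu}|\xi_i|,\qquad1\le i\le N.$$
*If these assumptions hold at every tropical root, with the same $\kappa$, the subfamilies form a partition of $\operatorname{spec}P$.*

*Proof.* Take $C=252\kappa^2(6/\theta)^m$, with $\theta$ as in Lemma 4. Fix $i\le N$, and write $\omega=\omega_i$, $\mu=\mu_i$, $e=e_i$.

If $|\omega|>1$, the eigenvalue equation gives $|\omega|^m/\kappa\le\sum_{j<m}|\omega|^j$, and so $|\omega|\le1+\kappa$. The same argument applies to the reciprocal polynomial. Hence
$$\frac1{2\kappa}\le|\omega|\le2\kappa,\qquad\langle\omega\rangle\le3\kappa,\qquad\chi(\omega,0)\chi(\omega,\infty)=\frac{|\omega|}{\langle\omega\rangle^2}\ge\frac1{3\kappa}.$$

At most $\nu$ of the points $\omega_1,\dots,\omega_N$ are at chordal distance less than $\theta$ from $\omega$. Since $e\le1$ and $\Delta\ge\kappa^{1-n}$, (4) implies
$$\frac{e^\nu\theta^N}{3\kappa}\le\frac{14\cdot6^N\kappa^{n-1}}\delta .$$
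As $\nu\ge n$, we deduce that $e\le C\delta^{-1/\nu}/(6\kappa)\le1/(12\kappa)$. Thus $e\langle\omega\rangle\le1/4$, so $\mu$ is finite, and
$$|\mu-\omega|=e\langle\omega\rangle\langle\mu\rangle\le e\langle\omega\rangle^2+\tfrac14|\mu-\omega| .$$
Therefore $|\mu-\omega|\le6\kappa e|\omega|\le C\delta^{-1/\nu}|\omega|$. Multiplying by $\alpha$ proves the first assertion.

The $\lambda_i$ lie in the annulus $\alpha/(4\kappa)\le|\lambda|\le3\kappa\alpha$. Since $\delta\ge2C>12\kappa^2$, the annuli of distinct tropical roots are disjoint. The sizes of the subfamilies sum to $nd$, which proves the second assertion. ∎

## 6 Worst-case results

In this section, $n\ge2$. We denote by $E_{ij}$ the matrix units, and set
$$J=\sum_{i<n}E_{i,i+1},\qquad D=\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{-1}).$$

### 6.1 Polynomial matrices of degree two

For $\kappa\ge1$ and $\delta_0>1$, let $V_n(\kappa,\delta_0)$ be the supremum of $v(\operatorname{spec}P,\xi)/\alpha^+$, in the notation of (1), over the quadratic polynomials of size $n$ with $\operatorname{cond}A_2\le\kappa$ and $\delta\ge\delta_0$. The following theorem determines it within an absolute factor.

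**Theorem 3 (Worst case in degree two).** *Let $n\ge2$ and $\tau=\kappa^{n-1}/\delta_0$. Then*
$$\max(\tau^{1/n},\tau^{1/(n+1)})\le V_n(\kappa,\delta_0)\le8\max(\tau^{1/n},\tau^{1/(n+1)}).$$

*Proof.* Put $\varepsilon=1/\delta_0$. For $j=1,2$, the polynomial $z^2D+zJ+\varepsilon E_{nj}$ has $\alpha^+=1$, $\delta=\delta_0$ and $\xi=0$. Its determinant is $\kappa^{1-n}z^{2n}\pm\varepsilon z^{n+j-2}$. This gives the lower bound.

For the upper bound, scale at $\alpha^+$. Let $z$ be an eigenvalue of $z^2B_2+zB_1+uB_0$, with $0\le u\le1$. Then $|z|^2/\kappa\le|z|+\varepsilon$, so $|z|\le\kappa+\varepsilon$. Also $|\omega_j|\le\kappa$ for $1\le j\le n$. Hence $V_n\le3\kappa$. As $\tau^{1/n}=\kappa(\varepsilon/\kappa)^{1/n}$, this settles the case $\varepsilon/\kappa\ge(3/8)^n$. In the remaining case,
$$(2\kappa+\varepsilon)^{n-2}\le(2\kappa)^{n-2}\exp\Big(\frac{n-2}2\Big(\frac38\Big)^n\Big)\le\frac32(2\kappa)^{n-2}.$$

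Let $1=s_1\ge\dots\ge s_n\ge1/\kappa$ be the singular values of $B_2$, and let $\sigma_1\ge\dots\ge\sigma_n$ be those of $zB_2+B_1$. We have $|z|\sigma_n\le\varepsilon$, and $\sigma_i\le|z|s_i+1$ by Weyl's inequality. So
$$|z|\prod_{j=1}^n|z-\omega_j|=|z|\prod_{i=1}^n\frac{\sigma_i}{s_i}\le\varepsilon\kappa(1+|z|)(2\kappa+\varepsilon)^{n-2},$$
and therefore
$$\frac{|z|}{1+|z|}\prod_{j=1}^n|z-\omega_j|\le\frac32\,2^{n-2}\tau.\tag{6}$$

As $u$ goes from $0$ to $1$, the eigenvalues describe paths which match $\zeta$ with $\operatorname{spec}\tilde P$. Consider the path starting at $\zeta_i$, and let $e$ be the Euclidean distance between its ends. Apply Lemma 2 to $t_j=\min(e,|\zeta_i-\omega_j|)$, $0\le j\le n$, and choose $z$ on the path with $|z-\zeta_i|=t$. Then $|z-\omega_j|\ge|t-t_j|$ for all $j$. Since $\omega_0=0$ and $|t-t_0|\le e$, we also have $|z|/(1+|z|)\ge|t-t_0|/(1+e)$. The left-hand side of (6) is thus at least $2(e/4)^{n+1}/(1+e)$, whence
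$$e^{n+1}\le\tfrac34\,8^n\tau\,(1+e).$$
If $e>8\max(\tau^{1/n},\tau^{1/(n+1)})$, the right-hand side is less than $\frac34(\frac18+1)e^{n+1}$, which is a contradiction. ∎

*Remark 3.* The upper bound is smaller than (1) for all $n\ge2$, $\kappa\ge1$ and $\delta=\delta_0>1$. Indeed, it is at most $8\kappa^{1-1/n}\delta^{-1/(n+1)}$, whereas the factor of $\alpha^+\delta^{-1/2n}$ in (1) exceeds
$$8\cdot2^{-1/n}\kappa\,(1+1/\kappa)^{1-1/2n}\ge8\cdot2^{-1/n}\kappa\,(2/\kappa)^{1/n}=8\kappa^{1-1/n}.$$

### 6.2 Polynomial matrices of arbitrary degree

Our examples share one form. Let $Q$ be upper bidiagonal of degree $m$, with all superdiagonal entries equal to $\beta(z)$. Suppose that its coefficients have norm at most $1$, with equality for the first and the last. For $0<|\eta|<1$, consider
$$P(z)=zQ(z)+\eta E_{n1},\qquad\det P(z)=z^{n-1}\big(z\det Q(z)-(-1)^n\eta\,\beta(z)^{n-1}\big).\tag{7}$$
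This polynomial has the tropical root $\alpha=1$, with multiplicity $m$, separation $1/|\eta|$, and edge polynomial $Q$.

Let $W_{n,m}(\Delta_0,\delta_0)$ be the supremum of $v_\chi(\operatorname{spec}\tilde P,\zeta)$ over all instances of Theorem 1 with size $n$, multiplicity $m$, any degree, $\Delta\ge\Delta_0$ and $\delta\ge\delta_0$. The next result shows that the exponent in (5) is optimal, and identifies the limiting constant.

**Theorem 4 (Optimal exponent and constant).** *Fix $n\ge2$, $m\ge1$, $0<\Delta_0\le1$ and $\kappa\ge1$, and let $N=nm$. As $\delta_0\to\infty$,*
$$W_{n,m}(\Delta_0,\delta_0)\sim\left(\binom N{\lfloor N/2\rfloor}\frac1{\Delta_0\delta_0}\right)^{1/(N+1)},\qquad V_n(\kappa,\delta_0)\sim\left(\binom n{\lfloor n/2\rfloor}\frac{\kappa^{n-1}}{\delta_0}\right)^{1/(n+1)}.$$

*Proof.* Each statement involves only one of $\Delta_0$ and $\kappa$, so we may assume $\Delta_0=\kappa^{1-n}$. Put $r=(\Delta_0\delta_0)^{-1/(N+1)}$. We must show that $W\sim K_Nr$, and that $V\sim K_Nr$ when $m=1$.

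*Lower bounds.* Let $p=\lfloor N/2\rfloor$ and
$$g(u)=(N+1)\int_0^ut^p(t-1)^{N-p}\,dt .$$
This polynomial is monic of degree $N+1$, and $|g(1)|=K_N^{-(N+1)}$. It vanishes to order $p+1$ at $0$, and $g-g(1)$ vanishes to order $N-p+1$ at $1$.

Fix $0<\vartheta<1$ and put $\rho=\vartheta K_Nr$. Write $\rho^{N+1}g(z/\rho)=zf_1(z)\cdots f_n(z)$, where each $f_i$ is monic of degree $m$. The other coefficients of the $f_i$ are $O(r)$. Hence there is a constant $\beta=1+O(r)$ such that
$$Q(z)=D\operatorname{diag}(f_1(z),\dots,f_n(z))+\beta J$$
satisfies $\|Q(0)\|=1$. For small $r$, we may use this $Q$ in (7), with $\eta=(-1)^n\Delta_0\beta^{1-n}\rho^{N+1}g(1)$. Then $\Delta\ge\det D=\Delta_0$, and $|\eta|=\beta^{1-n}\vartheta^{N+1}/\delta_0\le1/\delta_0$ when $\delta_0$ is large. Moreover,
$$\det P(z)=\Delta_0\rho^{N+1}z^{n-1}\big(g(z/\rho)-g(1)\big).$$
So $\rho$ is an eigenvalue of multiplicity $N-p+1$, whereas $\zeta$ has only $N-p$ nonzero entries. Every matching pairs some copy of $\rho$ with $0$. Thus $W\ge\rho/\langle\rho\rangle$, and $V\ge\rho$ when $m=1$. Since $\vartheta$ is arbitrary, both lower bounds follow.

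*Upper bound for $W$.* Suppose that a sequence of instances, with $\delta_0\to\infty$, satisfies $v_\chi\ge K'r$ for some $K'>K_N$. We extract subsequences freely.

In Theorem 1, some $e_i$ is at least $K'r$. Passing to the reciprocal polynomial if necessary, we may assume $|\zeta_i|\le1$. The factor of (4) with $j=N+1$ is then at least $1/\sqrt2$. The other $N+1$ factors are at least $K'r$, and their product is $O(r^{N+1})$. Each of them is therefore $O(r)$. It follows that
$$\omega_j=O(r),\qquad1\le j\le N.\tag{8}$$
In particular, $c=\det B_l$, and $\Delta_0(1-o(1))\le|c|\le1$.

Let $F=\delta_0B_{k-1}$, with $F=0$ if $k=0$, so that $\|F\|\le1$. We may assume that $\omega_j/r$, $c$, $B_k$ and $F$ converge, to $u_j$, $c_*$, $B_*$ and $F_*$, and that $k$ is always zero or always positive. By (8), $\det B_*=0$. Since $\|B_*\|=1$, the adjugate $\operatorname{adj}B_*$ has rank at most one and norm at most one. Hence
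$$b:=\frac{\Delta_0}{c_*}\operatorname{tr}\big(\operatorname{adj}(B_*)F_*\big)\quad\text{satisfies}\quad|b|\le1 .$$

Recall that $1/\delta_0=\Delta_0r^{N+1}$. By Lemma 1, locally uniformly in $u\ne0$ and independently of the degree,
$$Q(ru)\to B_*,\qquad R(ru)=\Delta_0r^N\big(F_*/u+o(1)\big).$$
Using $\det(Q+R)=\det Q+\operatorname{tr}(\operatorname{adj}(Q)R)+O(\|R\|^2)$, we obtain
$$\frac{u\,\det\tilde P(ru)}{c\,r^N(ru)^{nk}}\longrightarrow G(u)+b,\qquad G(u):=u\prod_{j=1}^N(u-u_j),$$
locally uniformly in $u\neq0$.

Choose a disc $|u|<\Lambda$ containing the roots of $G$ and of $G+b$. By the argument principle, $\det\tilde P(ru)$ eventually has $N+nk$ zeros in this disc. By Hurwitz's theorem, each nonzero root of $G+b$ is approached by as many of these zeros as its multiplicity, and all the other zeros in the disc tend uniformly to $0$.

Suppose that $k\ge1$. Up to a variation $o(1)$, these zeros are the roots of $G+b$ together with $nk-1$ copies of $0$. Likewise, the finite entries of $\zeta/r$ are, up to $o(1)$, the roots of $G$ together with $nk-1$ copies of $0$. By Lemma 3, the eigenvalues of $\tilde P$ in $|z|<\Lambda r$ match the finite entries of $\zeta$ within the Euclidean distance $(K_N+o(1))r$. If $k=0$, then $b=0$, and they match within $o(r)$.

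By (4) and (8), applied to the indices with $\zeta_i=\infty$, there are $n(d-l)$ eigenvalues within chordal distance $O(r^{N+1})$ of $\infty$. These are all the remaining ones. Since $\chi$ is bounded by the Euclidean distance, $v_\chi\le(K_N+o(1))r$, a contradiction.

*Upper bound for $V$.* Suppose that a sequence of quadratic instances satisfies $v(\operatorname{spec}\tilde P,\zeta)\ge K'r$, with $K'>K_N$. All the points involved lie in the disc $|z|\le\kappa+1$, so $v_\chi/r$ stays bounded away from zero. This is all that was needed to obtain (8). The passage to the reciprocal polynomial cannot occur for small $r$, as it would contradict $|\omega_j|\le\kappa$. Since $l=d$, the Euclidean matching constructed above covers the whole spectrum. It gives $v\le(K_N+o(1))r$, again a contradiction. ∎

It remains to examine the exponent of Theorem 2. We need scalar polynomials with bounded coefficients and a root of high multiplicity. We adapt the construction in Erdélyi [10, Section 4], which uses square exponents, dilations and powers, so as to control both extreme coefficients.

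**Theorem 5 (Order of the exponent at a well conditioned edge).** *Let $n\ge2$, $m\ge1$, $\kappa>1$, and let $\nu$ be as in Theorem 2. There are an integer $\nu'\ge\max(n,\nu/96)$, a constant $c_0>0$, and regular polynomials $P_\delta$, $\delta>1$, of size $n$, with the following properties.*

1. *The number $1$ is a tropical root of $P_\delta$, with multiplicity $m$ and separation $\delta$.*
2. *Its edge polynomial $Q$ does not depend on $\delta$, and the extreme coefficients of $Q$ have condition number at most $\kappa$.*
3. *A fixed eigenvalue $\omega$ of $Q$ is at distance at least $c_0\delta^{-1/\nu'}$ from every eigenvalue of $P_\delta$.*

*In particular, the exponent $1/n$ given by Theorem 2 for $m=1$ is optimal.*

*Proof.* We use (7) with $\eta=1/\delta$, taking for $\beta(z)$ a nonzero monomial. Let $\omega\ne0$ be a root of $\det Q$ of multiplicity $\nu'$. By (7), any eigenvalue $\lambda$ of $P_\delta$ with $|\lambda-\omega|\le|\omega|/2$ satisfies
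$$c_1/\delta\le|\det Q(\lambda)|\le c_2|\lambda-\omega|^{\nu'},$$
where $c_1,c_2>0$ depend only on $Q$. This gives the third property. It remains to construct $Q$ with $\nu'$ large enough.

For small $\varepsilon>0$, the polynomial $Q(z)=z^mI-(I+\varepsilon J)/\|I+\varepsilon J\|$ is admissible and gives $\nu'=n$. This is enough when $m<16$. For $m\ge16$, it suffices to give a second example with $\nu'\ge\nu/96$. Put
$$h=\min\big(\lfloor1+\log_4\kappa\rfloor,\lfloor m/16\rfloor\big)\ge1,\qquad q=\big\lfloor\sqrt{m/(16h)}\big\rfloor\ge1 .$$
Let $X=\{1\}\cup\{4j^2:1\le j<q\}$, and define
$$a(z)=1-\sum_{x\in X}\ell_xz^x,\qquad\ell_x=\prod_{y\in X\setminus\{x\}}\frac y{y-x}.$$
By Lagrange interpolation, $\psi(0)=\sum_x\ell_x\psi(x)$ for every polynomial $\psi$ of degree less than $q$. Hence $(z\,d/dz)^ia$ vanishes at $1$ for $0\le i<q$, so $a$ vanishes there to order at least $q$. Wallis' product gives $|\ell_1|\le\pi/2$, and
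$$|\ell_{4j^2}|=\frac2{4j^2-1}\cdot\frac{(q-1)!^2}{(q-1-j)!\,(q-1+j)!}\le\frac2{4j^2-1}.$$
So the moduli of the coefficients of $a$ sum to at most $2+\pi/2<4$.

The sets $X$ and $2X$ are disjoint, because $X$ consists of squares. Thus $b(z)=(a(z)+a(z^2))/2$ has constant term $1$, and the moduli of its coefficients are at most $1$ and sum to less than $4$. Consequently, the coefficients of $b^h$ have modulus at most $4^{h-1}$, and $\deg b^h\le8hq^2-1\le m/2-1$.

Let $f(z)=b(z)^h+z^mb(1/z)^h$. Its extreme coefficients equal $1$, all its coefficients have modulus at most $4^{h-1}$, and the coefficient of $z^{\lfloor m/2\rfloor}$ is zero. It vanishes at $1$ to order at least $hq$. Take
$$Q(z)=\operatorname{diag}\big(1+z^m,\,4^{1-h}f(z),\dots,4^{1-h}f(z)\big)+z^{\lfloor m/2\rfloor}J .$$
The coefficients of $Q$ have norm at most $1$. The extreme ones have norm $1$ and condition number $4^{h-1}\le\kappa$. The eigenvalue $\omega=1$ has multiplicity
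$$\nu'\ge(n-1)hq\ge\frac{n\sqrt{mh}}{16}.$$
Finally, $\lfloor1+\log_4\kappa\rfloor\ge(\log8\kappa)/\log32\ge\frac14\log8\kappa$, and $\lfloor m/16\rfloor\ge m/32$. Hence $n\sqrt{mh}\ge\nu/6$, and $\nu'\ge\nu/96$. ∎

*Remark 4.* The constants $11$, $8$ and $96$ are not claimed to be optimal. For $m\ge2$, Theorems 2 and 5 determine the best exponent at a well conditioned edge only up to an absolute factor.
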